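# Rethinking Interpolated Perturbations in Federated Learning: Global Sharpness Enters with a Negative Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGF (Lee & Yoon, 2024) seeks a flat global model by mixing a local and a global sharpness-aware perturbation with weights $1-c$ and $c$. We determine what this mixture does near a manifold of common minimizers, in the limit of small steps, a small radius and many local steps. For scalar-output models trained one sample at a time, we obtain an explicit law of motion for arbitrary global directions. If the direction is exactly the sharpest one and the angles between clients are fixed, FedGF descends $(1-c)^2$ times the local sharpness *minus* $c^2$ times the global sharpness. At $c=1/2$ this objective is proportional to the flatness discrepancy. For every $0<c<1$, we construct losses on which FedSAM lowers both sharpnesses while FedGF, with its own direction, raises both. Randomizing the sign of the global perturbation turns the minus into a plus.

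## 1. Introduction

In federated learning (FL), a model can be flat for each client without being flat for the global objective. Lee & Yoon (2024) measured this gap by the *flatness discrepancy* and proposed FedGF to reduce it. A FedGF client evaluates its gradient between two points: its own model, perturbed as in sharpness-aware minimization (SAM), and the global model, perturbed along the reversed last server update. A coefficient $c$ sets the position between them.

This design presumes that mixing two perturbations mixes their effects. We therefore ask: *"Does interpolating between local and global perturbations interpolate between local and global flatness?"* With many local steps, it does not. The global perturbation is constant during a round, and local SAM adjusts its oscillation to cancel it. That oscillation is what flattens the model, and the adjustment weakens it most for the clients whose sharp directions agree with the global one.

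Theorem 1 computes this loss exactly, for Hessians of any rank. Theorem 2 identifies the resulting objective, in which global sharpness has a negative coefficient. Theorem 3 shows that a small change to the algorithm restores the intended objective without further gradient evaluations. Theorem 4 gives, for every $0<c<1$ and all large $N$, a problem with $N$ clients on which FedGF reaches a model more than $N-1$ times sharper than FedSAM does from the same start.

## 2. Preliminaries and Motivations

### 2.1. Preliminaries of FedGF

**Notations:** Client $i$ has weight $p_i>0$, with $\sum_i p_i=1$. Its data are split into $B_i$ fixed mini-batches $j\in\mathcal B_i$ with losses $f_j$. Put $\pi_j=p_i/B_i$ for $j\in\mathcal B_i$, so that the global objective is $F=\sum_j\pi_jf_j$.

Every client participates and takes $K$ local steps, forming whole epochs. Each epoch visits every batch once, in an arbitrary order fixed in advance. Step $k$ uses batch $j_k$.

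**Local training:** Given the global model $w^r$ and a unit vector $u^r$, a client starts at $v_0=w^r$ and iterates

$$
z_k=c\,(w^r+\rho u^r)+(1-c)\big(v_k+\rho(n_k+\xi_k)\big),\qquad v_{k+1}=v_k-\eta\nabla f_{j_k}(z_k).\tag{1}
$$

Here $n_k=\nabla f_{j_k}(v_k)/\|\nabla f_{j_k}(v_k)\|$. At a zero gradient, $n_k$ is any unit vector in the range of $\nabla^2f_{j_k}(v_k)$. The vector $\xi_k$ is an arbitrary error with $\|\xi_k\|\le\sigma$, and $\sigma=0$ is allowed. The case $c=0$ is FedSAM.

**Aggregation:** The server sets $w^{r+1}=w^r+\eta_g\sum_ip_i(v_{i,K}-w^r)$. FedGF uses the *pseudo-gradient direction*

$$u^{r+1}=\frac{w^r-w^{r+1}}{\|w^r-w^{r+1}\|},$$

with an arbitrary unit vector when this is undefined. We also allow other directions, in order to separate the effect of interpolation from that of estimation error.

### 2.2. Local and Global Sharpness

Let $\Gamma$ be the set of common minimizers. For $x\in\Gamma$, write $H_j=\nabla^2f_j(x)$ and $H=\nabla^2F(x)$, and let $\lambda_j=\lambda_{\max}(H_j)$.

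**Definition 1.** *The local and global sharpness are $S_l=\sum_j\pi_j\lambda_j$ and $S_g=\lambda_{\max}(H)$.*

The flatness discrepancy $\Delta_{\mathcal F}$ compares two increases of loss over balls of radius $\rho$. It is the absolute difference between the largest increase of $F$ around the global model and the weighted mean of the largest increases of the client losses around the local models. Suppose each client has one batch and all models are within $o(\rho)$ of $x\in\Gamma$. Since $S_l\ge S_g$, Taylor expansion gives

$$
\Delta_{\mathcal F}=\tfrac{\rho^2}{2}\big(S_l(x)-S_g(x)\big)+o(\rho^2).\tag{2}
$$

### 2.3. Motivations: Cancellation of the Global Perturbation

An informal calculation shows the mechanism. Take a valley with one transverse coordinate, and let $u^r=+1$ and $c<1/2$. The local model bounces near the valley floor, so $z_k$ has transverse coordinate close to $\rho$ or to $-(1-2c)\rho$.

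The local model makes no net transverse progress, so these values must average to zero. Their mean square is then $(1-2c)\rho^2$. The drift toward flat minima is proportional to this mean square, and

$$1-2c=(1-c)^2-c^2.$$

## 3. Related Work

### 3.1. Global Perturbations in FL

FedSAM (Qu et al., 2022; Caldarola et al., 2022) runs SAM (Foret et al., 2021) on each client. Besides FedGF, global information enters the perturbation in FedLESAM (Fan et al., 2024), FedNSAM (Liu et al., 2026) and FedVSSAM (Xiao et al., 2026). Sun & Tao (2026) compare the objectives defined by shared and individual perturbations.

The guarantees for these methods concern quantities such as gradient norms and the accuracy of the global direction. We know of none that determines which minimum an interpolated perturbation selects. At $c=1$, FedGF reduces to the OptSAM iteration of Xie et al. (2024), which we do not study.

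### 3.2. The Implicit Bias of SAM

**Closest results:** Bartlett et al. (2023) describe the oscillation of SAM on quadratics through a potential function and derive a drift toward flat minima. Wen et al. (2022) prove that, along a manifold of minimizers, full-batch SAM descends the top Hessian eigenvalue and single-sample SAM descends the trace. We use their setting and third-order expansion, which build on Li et al. (2022). Gu et al. (2023) study local SGD in that setting. None of these analyses includes a second, frozen perturbation.

**Related ideas:** Cancellation of a constant force by rapid switching is familiar from sliding-mode control (Utkin, 1977). Eigen-SAM (Luo et al., 2024) adds an eigenvector, found by separate power iterations, to the SAM perturbation with a gradient-dependent sign. Recovering curvature from randomly signed perturbations is an idea of simultaneous perturbation methods (Spall, 2000).

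## 4. Proposed Method: Signed FedGF

A client cannot cancel a perturbation whose sign it cannot predict. This suggests two changes.

**Local training:** At each step, draw a fresh fair sign $\tau_k\in\{\pm1\}$ and replace $u^r$ by $\tau_ku^r$ in (1). Accumulate

$$\psi_i=\frac1K\sum_{k<K}\tau_k\nabla f_{j_k}(z_k).$$

**Aggregation:** Update $w^r$ as before, and let $u^{r+1}$ be the normalization of $\sum_ip_i\psi_i$.

The method uploads one more vector than FedGF and evaluates the same number of gradients.

## 5. Theoretical Analysis

**Assumption 1.** *(Common minimizers) Each $f_j$ is smooth and nonnegative on an open set $U\subset\mathbb R^D$. Its zero set $\Gamma_j$ is a submanifold of positive codimension, with $T_x\Gamma_j=\ker\nabla^2f_j(x)$. The same holds for $F$ and its nonempty zero set $\Gamma=\bigcap_j\Gamma_j$.*

**Assumption 2.** *(Independent batches) For each client $i$ and each $x\in\Gamma$, the subspaces $\operatorname{ran}H_j$, $j\in\mathcal B_i$, are linearly independent.*

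Both hold near an interpolating solution of a smooth network with squared loss and linearly independent per-sample output gradients. Assumption 2 is vacuous for full-batch clients. It places no restriction on how different clients relate.

Let $P_j$, $\Pi_i$ and $P$ be the orthogonal projections onto $\operatorname{ran}H_j$, $\bigoplus_{j\in\mathcal B_i}\operatorname{ran}H_j$ and $\operatorname{ran}H$. Put $Q=I-P$ and $\bar\Pi=\sum_ip_i\Pi_i$. The gradient along $\Gamma$ is $\nabla_\Gamma$.

**Definition 2.** *The batches are* isotropic *if $H_j=\lambda_jP_j$ on $\Gamma$. They have* fixed angles *if $P_j(x)=O(x)P_j^0O(x)^\top$ for constant $P_j^0$ and an orthogonal matrix $O(x)$ common to all $j$.*

Single-sample batches of a scalar-output network have rank-one Hessians on $\Gamma$. They are therefore isotropic, whatever the architecture and the size of the local datasets.

**The limit:** We fix the losses, $c\in[0,1)$, $\eta_g>0$ and $w^0\in\Gamma$, and let

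$$\varepsilon:=K^{-1}+\eta+\rho+\sigma+K\eta\rho\to0.$$

Write $w^r=x^r+y^r$, where $x^r$ is the nearest point of $\Gamma$. Define

$$h=K\eta\rho^2,\qquad\delta=\frac{\eta_gh}2,\qquad V^r=\frac{x^{r+1}-x^r}{\delta},\qquad\tilde u^r=u^r+\frac{y^r}{\rho}.$$

Thus $V^r$ is the velocity along $\Gamma$ when a round takes time $\delta$. Matrices in round $r$ are evaluated at $x^r$.

The next assumption is used only in statements specific to the pseudo-gradient direction.

**Assumption 3.** *(Small noise) The errors $\xi_k$ are independent across steps, clients and rounds, and uniform on the ball of radius $\sigma$. Moreover, $K\rho=o(\sigma)$.*

### 5.1. Law of Motion of FedGF

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\mathcal C\subset\Gamma$ be a compact set containing $w^0$, and let the $u^r$ be any unit vectors. Assume one of the following:*

- **(P)** *$\eta_g<2$, and $c\|P_ju^r\|\le1-c-\gamma$ for all $j,r$ and a fixed $\gamma>0$.*
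- **(L)** *$K\eta\to\infty$, and $\eta_g\|\bar\Pi\|<2(1-c)$ on $\mathcal C$.*

*Then, uniformly over the rounds before $x^r$ leaves $\mathcal C$, we have $y^r=O(\rho)$ and*

$$
V^r=-\sum_j\pi_j\nabla_\Gamma\langle H_j(\cdot),M_j^r\rangle(x^r)+o(1).\tag{3}
$$

*Here $M_j^r=P_jM_j^rP_j\succeq0$ and $\operatorname{tr}M_j^r=\omega_j^r+o(1)$, where*

$$
\omega_j^r=\big[(1-c)^2-c^2\|P_j\tilde u^r\|^2\big]_+.\tag{4}
$$

*For isotropic batches,*

$$
V^r=-\sum_j\pi_j\,\omega_j^r\,\nabla_\Gamma\lambda_j(x^r)+o(1).\tag{5}
$$

*Under (P), every $o(1)$ is $O(\varepsilon)$, all local and global models are within $O(\varepsilon\rho)$ of $x^r$, and $\tilde u^r$ may be replaced by $u^r$.*

With plain averaging, $\eta_g=1$, condition (P) is automatic for $c<1/2$. It covers larger $c$ when no single batch is closely aligned with $u^r$. Condition (L) covers every $c<1$ when rounds are long and $\eta_g$ is small enough.

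**Remark 1. (The global perturbation only subtracts)** In (5), the global direction contributes no descent direction of its own. It only lowers the weights of the local terms. For example, take two clients with losses $\frac12y_1^2$ and $\frac12(y_1\cos x+y_2\sin x)^2$, where $0<x<\pi/2$. Both $\lambda_j$ are constant, so $V^r=o(1)$ for every choice of directions. Yet with equal weights $S_g=(1+\cos x)/2$ has nonzero gradient.

**Remark 2. (Local steps cause the cancellation)** Take identical full-batch clients, with Hessians of any rank. If $K=1$, $\sigma=0$ and $u^r$ is the normalized global gradient, FedGF is exactly SAM for every $c$. For large $K$, $c<1/2$ and any $u^r$ normal to $\Gamma$, equation (4) gives $\omega_j^r=1-2c+o(1)$. Flatness searching then stops altogether as $c\uparrow1/2$.

**Remark 3. (The case $c=0$)** For single-sample batches and $c=0$, equation (5) is descent on $\operatorname{tr}H$, in agreement with Wen et al. (2022).

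### 5.2. Flatness Discrepancy Analysis

We say that the iterates *follow* a function $\Phi$ if

$$\max_{r\le T/\delta}\|w^r-X(r\delta)\|\to0\quad\text{in probability}$$

whenever $\dot X=-\nabla_\Gamma\Phi(X)$, $X(0)=w^0$, has a solution on $[0,T]$. In Theorems 2 and 3 we assume that the top eigenvalue of $H$ has constant multiplicity, so that $S_g$ is smooth.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with isotropic batches and fixed angles. Then FedGF follows*

$$
(1-c)^2S_l-c^2S_g\tag{6}
$$

*in each of these cases:*

*(a) $u^r$ is a top eigenvector of $H(x^r)$, and (P) holds.*

*(b) $u^r$ is the pseudo-gradient direction, Assumption 3 holds, $c<1/2$, $\eta_g<2$, and $H=S_gP$ on $\Gamma$.*

**Remark 4. (FedGF descends the discrepancy at $c=1/2$)** At $c=1/2$ and $\eta_g=1$, case (a) applies if the sharpest global direction stays away from each $\operatorname{ran}H_j$. Then (6) is $\frac14(S_l-S_g)$. By (2), with full-batch clients FedGF follows the gradient flow of the flatness discrepancy itself. This objective rewards an increase in global sharpness.

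**Remark 5. (An accurate direction does not remove the effect)** Case (a) gives the algorithm the exact worst-case direction. The negative sign comes from holding that direction fixed during local training.

### 5.3. Analysis of Signed FedGF

**Theorem 3.** *Let Assumptions 1 and 2 hold, with isotropic batches, $0<c<1$ and $\eta_g<2$. Fix $u^0$ not orthogonal to the top eigenspace of $H(w^0)$. Put $\ell=\log(K/h)$, and suppose that $\ell/K\to0$ and $\eta^2K\ell\to0$. Then Signed FedGF follows*

$$
(1-c)^2S_l+c^2S_g.\tag{7}
$$

**Remark 6. (The intended interpolation)** Theorem 3 needs neither fixed angles nor an eigenvector oracle. As $c$ varies, it realizes every positive ratio between the two penalties.

All proofs are in Appendix A.

## 6. An Example in Which FedGF Sharpens the Model

Fix $0<c<1$, an integer $m\ge4(1-c)^{-4}$, and $\mu=c^2/4$. Take $N=m+1$ equally weighted full-batch clients and $\eta_g=1$. For $w=(x,y)\in(0,1)\times\mathbb R^m$, let

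$$
f_0=\frac N2(1+\mu)\,x\|y\|^2,\qquad f_j=\frac N{2m}(1-x)\,y_j^2\quad(1\le j\le m).\tag{8}
$$

Assumptions 1 and 2 hold with $\Gamma=\{y=0\}$, and

$$S_l=1+\mu x,\qquad S_g=(1+\mu)x+\frac{1-x}m.$$

Both increase with $x$, so local and global flatness agree on which way to move.

**Theorem 4.** *Let $0<x_-<x^0<x_+<1$. Let Assumption 3 hold and, if $c\ge1/2$, let $K\eta\to\infty$. On (8), FedSAM leaves $[x_-,x_+]$ through $x_-$. With probability tending to one, FedGF with its pseudo-gradient direction leaves through $x_+$.*

As $x_-\to0$ and $x_+\to1$, the ratio $S_g(x_+)/S_g(x_-)$ tends to $(1+\mu)m>N-1$. By Theorem 3, Signed FedGF moves to the flat end. The scaling conditions of Theorems 3 and 4 hold together when, for instance, $K\asymp\eta^{-3/2}$, $\sigma=\eta$ and $\rho=\eta^3$.

## 7. Conclusion

Local SAM cancels a frozen global perturbation at the expense of its own flatness searching. FedGF can therefore reduce the flatness discrepancy by making the global model sharper. Random signs prevent the cancellation.

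Our results are asymptotic and assume common minimizers, full participation and a fixed $c<1$. They do not contradict the gains reported by Lee & Yoon (2024), which use partial participation and an adaptive coefficient that can reach $1$. We have not tested Signed FedGF experimentally.

## A. Proofs

Positive constants $a$ and $C$ may change from line to line. By compactness, all constants are uniform over $x\in\mathcal C$. We take $\varepsilon$ small enough throughout.

### A.1. One Round of Local Training

Fix a round and a client and drop their indices. Within step $k$, write $j=j_k$.

Let $E=\operatorname{ran}\Pi$. The map $\theta\mapsto(P_j\theta)_{j\in\mathcal B}$ from $E$ to $\prod_{j\in\mathcal B}\operatorname{ran}H_j$ is injective, and it is bijective by Assumption 2. We can therefore define $\theta(v)\in E$ by

$$\rho H_j\theta(v)=P_j\nabla f_j(v)\qquad(j\in\mathcal B).$$

The smooth map $\rho\theta$ does not depend on $\rho$, vanishes at $x$, and has derivative $\Pi$ there. Hence

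$$
\rho\theta(v)=\Pi(v-x)+O(\|v-x\|^2).\tag{9}
$$

On $\operatorname{ran}H_j$, consider the strongly convex function

$$J_j(\alpha)=c\langle H_j\tilde u,\alpha\rangle+(1-c)\big(\tfrac12\langle\alpha,H_j\alpha\rangle+\|H_j\alpha\|\big).$$

Its minimizer $\alpha_j$ is zero exactly when $c\|P_j\tilde u\|\le1-c$. Otherwise

$$
cP_j\tilde u+(1-c)\alpha_j=-(1-c)\frac{H_j\alpha_j}{\|H_j\alpha_j\|}.\tag{10}
$$

Let $\theta^*\in E$ be the vector with $P_j\theta^*=\alpha_j$ for all $j\in\mathcal B$. Then

$$
b_j:=P_j\big(c\tilde u+(1-c)\theta^*\big)\quad\text{satisfies}\quad\|b_j\|=\min\{c\|P_j\tilde u\|,\,1-c\}.\tag{11}
$$

Finally, put

$$\theta_k=\theta(v_k),\qquad d_k=\|\theta_k-\theta^*\|,\qquad\zeta_k=(z_k-x)/\rho,\qquad s_k=P_j\zeta_k.$$

**Lemma 1.** *Suppose $\|y\|\le Y\rho$. With constants depending on $Y$, throughout the round $v_k-x=O(\rho)$, and there are unit vectors $\nu_k=n_k+O(\rho)$ in $\operatorname{ran}H_j$ such that*

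$$s_k=cP_j\tilde u+(1-c)(P_j\theta_k+\nu_k)+O(\rho+\sigma),\tag{12}$$

$$\theta_{k+1}=\theta_k-\eta H_js_k+O(\eta\rho),\qquad(I-\Pi)(v_k-w)=O(h),\tag{13}$$

$$d_k^2\le e^{-a\eta k}d_0^2+O(\eta+\rho+\sigma).\tag{14}$$

*If $c\|P_j\tilde u\|\le1-c-\gamma/2$ for all $j\in\mathcal B$, then $\theta^*=0$ and*

$$d_k\le[d_0-a\eta k]_++C\eta.\tag{15}$$

*Proof.* We first work up to the first step at which $\|v_k-x\|>\Lambda\rho$, for a constant $\Lambda$ chosen below.

Let $v'$ be the nearest point of $\Gamma_j$ to $v_k$. Then

$$\nabla f_j(v_k)=\nabla^2f_j(v')(v_k-v')+O(\|v_k-v'\|^2).$$

By Assumption 1, the first term has norm at least $a\|v_k-v'\|$. Thus $n_k$ is within $O(\rho)$ of $\operatorname{ran}\nabla^2f_j(v')$, and hence of $\operatorname{ran}H_j$. When $v_k=v'$, this holds by our convention.

Set $\nu_k=P_jn_k/\|P_jn_k\|$. By the definition of $\theta$,

$$\langle\nu_k,H_j\theta_k\rangle=\|H_j\theta_k\|.$$

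Equation (12) follows from (1) and (9). Since $\nabla f_j(z_k)=\rho H_js_k+O(\rho^2)$ and the derivative of $\rho\theta$ is $\Pi+O(\rho)$, we also obtain (13).

The vector $g_k=H_j\big(c\tilde u+(1-c)(\theta_k+\nu_k)\big)$ is a subgradient of $J_j$ at $P_j\theta_k$. By (12) and (13),

$$d_{k+1}^2=d_k^2-2\eta\langle g_k,\theta_k-\theta^*\rangle+O\big(\eta(\rho+\sigma)d_k+\eta^2\big).$$

Strong convexity bounds the inner product below by $a\|P_j(\theta_k-\theta^*)\|^2$. During an epoch, $\theta_k$ moves by $O(\eta)$ and every batch is used. Also, $\sum_{j\in\mathcal B}\|P_j\theta\|^2\ge a\|\theta\|^2$ on $E$. For an epoch starting at $k$, we get

$$d_{k+B}^2\le(1-a\eta)d_k^2+O\big(\eta(\eta+\rho+\sigma)\big),$$

which gives (14).

Now (9), (13) and (14) imply $\|v_k-x\|/\rho\le\|\theta^*\|+d_0+Y+o(1)$. The first three terms are bounded independently of $\Lambda$. If $\Lambda$ exceeds that bound by one, the stopping condition never occurs.

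Under the last hypothesis, $\theta^*=0$ and $\langle g_k,\theta_k\rangle\ge\frac\gamma2\|H_j\theta_k\|$. Summing over an epoch now gives

$$d_{k+B}^2\le d_k^2-a\eta d_k+C\eta^2.\tag{16}$$

If $d_k\ge2C\eta/a$, then $d_{k+B}\le d_k-a\eta/4$. Otherwise $d_{k+B}=O(\eta)$. This proves (15). ∎

### A.2. Aggregation

**Lemma 2.** *Before $x^r$ leaves $\mathcal C$, the vectors $y^r$, $w^{r+1}-x^r$ and $v_{i,k}-x^r$ are $O(\eta\rho+h)$ under (P) and $O(\rho)$ under (L). Under (P), $\theta^*=0$ and $d_k=O(\eta+K\eta\rho)$.*

*Proof.* Whenever Lemma 1 applies, (9) and (13) give

$$
w^{r+1}-x=(I-\eta_g\bar\Pi)y+\eta_g\rho\sum_ip_i\theta_{i,K}+O\Big(h+\max_i\|v_{i,K}-x\|^2\Big).\tag{17}
$$

We have $y\in\operatorname{ran}H$, where the eigenvalues of $\bar\Pi$ lie in $[a,1]$. Also $\|y^{r+1}\|\le\|w^{r+1}-x\|$. We use induction from $y^0=0$.

*Case (P).* Suppose $\|y\|\le Z(\eta\rho+h)$ for a constant $Z$. This is at most $\gamma\rho/2$, so Lemma 1 and (15) apply with constants independent of $Z$. Moreover,

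$$d_0\le CZK\eta(K^{-1}+\rho)=o(K\eta),$$

so $\|\theta_K\|\le C\eta$. By (9), (13) and (15), $\|v_k-x\|\le C(Z+1)(\eta\rho+h)$. The quadratic term in (17) is therefore $o(\eta\rho+h)$. Hence

$$\|w^{r+1}-x\|\le q\|y\|+C(\eta\rho+h),$$

with $q<1$ and $C$ independent of $Z$. Take $Z=C/(1-q)$.

*Case (L).* Suppose $\|y\|\le Y\rho$. By (14), $\theta_K=\theta^*+o(1)$. By (11), the vector $(1-c)\theta^*+c\Pi\tilde u\in E$ is bounded independently of $Y$. Thus (17) gives

$$\Big\|w^{r+1}-x-\Big(I-\frac{\eta_g}{1-c}\bar\Pi\Big)y\Big\|\le(C_0+o(1))\rho,$$

with $C_0$ independent of $Y$. Under (L), the matrix contracts $\operatorname{ran}H$ by a factor $q<1$. Take $Y=(C_0+1)/(1-q)$. ∎

### A.3. Proof of Theorem 1

Let $\operatorname{avg}_j$ denote the average over the $K/B$ steps that use batch $j$. By Lemmas 1 and 2, both $\operatorname{avg}_jd_k$ and $\|\theta_0-\theta_K\|/(K\eta)$ are $o(1)$. Under (P) they are $O(\varepsilon)$, as is every $o(1)$ below.

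**The mean vanishes.** Summing (13) over the round gives

$$\frac1B\sum_{j\in\mathcal B}H_j\operatorname{avg}_js_k=\frac{\theta_0-\theta_K}{K\eta}+O(\rho)=o(1).$$

The summands lie in independent subspaces, and $H_j$ is invertible on its range. Hence $\operatorname{avg}_js_k=o(1)$ for each $j$.

**The second moment.** By (12), $s_k=b_j+(1-c)\nu_k+O(d_k+\rho+\sigma)$. Therefore

$$(1-c)^2+o(1)=\operatorname{avg}_j\|s_k-b_j\|^2=\operatorname{avg}_j\|s_k\|^2+\|b_j\|^2+o(1).$$

Set $M_j=\operatorname{avg}_js_ks_k^\top$. By (11), its trace is $\omega_j+o(1)$.

**The drift.** Define $T_j[\alpha,\beta]=Q\nabla^3f_j(x)[\alpha,\beta]=\nabla_\Gamma\langle\alpha,H_j(\cdot)\beta\rangle(x)$. Since $QH_j=0$,

$$
Q\nabla f_j(z_k)=\tfrac{\rho^2}2T_j[\zeta_k,\zeta_k]+O(\rho^3).\tag{18}
$$

The nearest-point map onto $\Gamma$ has derivative $Q$ at $x$, and $Qy=0$. So

$$x^{r+1}-x=Q(w^{r+1}-w^r)+O(\|w^{r+1}-x\|^2).$$

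By Lemma 2, the remainder is $h\cdot o(1)$ in both cases. Summing (18) over steps and clients yields

$$
V^r=-\sum_j\pi_j\operatorname{avg}_jT_j[\zeta_k,\zeta_k]+o(1).\tag{19}
$$

By (9) and (13), $\zeta_k=s_k+e_j+O(d_k+\varepsilon)$, where

$$e_j=(I-P_j)\Big(c\tilde u+(1-c)\big(\theta^*+(I-\Pi)y/\rho\big)\Big)$$

is bounded and does not depend on $k$. The cross term $\operatorname{avg}_jT_j[s_k,e_j]$ is $o(1)$ because the mean of $s_k$ is. The function $\langle e_j,H_j(\cdot)e_j\rangle$ is nonnegative on $\Gamma$ and zero at $x$, so $T_j[e_j,e_j]=0$. This proves (3).

For isotropic batches, $\langle P_j(\cdot),M_j\rangle$ attains its maximum $\operatorname{tr}M_j$ at $x$, so its gradient vanishes there. Hence $\nabla_\Gamma\langle H_j(\cdot),M_j\rangle=(\operatorname{tr}M_j)\nabla_\Gamma\lambda_j$, which gives (5). The remaining claims are in Lemma 2. ∎

### A.4. Proof of Theorem 2

**Lemma 3.** *In the setting of Theorem 1, use the pseudo-gradient direction and let Assumption 3 hold. Fix $T$. With probability $1-o(1)$, we have $\|Qu^r\|=o(1)$ in all but $o(1/\delta)$ of the rounds $r\le T/\delta$ before $x^r$ leaves $\mathcal C$.*

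*Proof.* Condition on earlier rounds and on all errors in round $r$ except the last error $\xi$ of one client $i$. Let $j$ be the batch of that step, and let $e$ be a unit top eigenvector of $H_j$. Then

$$\langle e,w^{r+1}-w^r\rangle=\text{constant}-\eta_gp_i(1-c)\eta\rho\lambda_j\langle e,\xi\rangle+O(\eta\rho^2).$$

The variable $\langle e,\xi\rangle$ has density $O(1/\sigma)$. Hence $\|w^{r+1}-w^r\|\ge t\eta\rho\sigma$, except with probability $O(t+\rho/\sigma)$.

By (18), $Q(w^{r+1}-w^r)=O(h)$. Also $Q(x^{r+1})=Q(x^r)+O(h)$. With $t=\sqrt{K\rho/\sigma}$, the conditional expectation of $\|Q(x^{r+1})u^{r+1}\|$ is $O(t+h)=o(1)$. Summing over rounds and applying Markov's inequality proves the claim. ∎

Let $u$ be a unit top eigenvector of $H(x)$. Testing $H(x')$ on $O(x')O(x)^\top u$ gives

$$S_g(x')\ge\sum_j\pi_j\lambda_j(x')\|P_j(x)u\|^2,$$

with equality at $x'=x$. Both sides are smooth in $x'$, so

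$$\nabla_\Gamma S_g(x)=\sum_j\pi_j\|P_ju\|^2\nabla_\Gamma\lambda_j(x).$$

Let $\Phi$ be the function (6). In case (a), equation (5) now reads $V^r=-\nabla_\Gamma\Phi(x^r)+O(\varepsilon)$. In case (b), (P) holds and every unit normal vector is a top eigenvector. The same formula then holds with an additional error $O(\|Qu^r\|)$.

Take $\mathcal C$ to be a compact neighborhood of $X([0,T])$ in $\Gamma$. In both cases, $\delta$ times the sum of the error norms before exit tends to zero in probability, using Lemma 3 in case (b). Since $\nabla_\Gamma\Phi$ is Lipschitz on $\mathcal C$, the discrete Grönwall inequality gives $\max_r\|x^r-X(r\delta)\|\to0$ up to the exit. In particular, with probability tending to one there is no exit before time $T$. Finally, $y^r=O(\rho)$. ∎

### A.5. Proof of Theorem 3

Take $\mathcal C$ as in A.4 and stop the process on exit. The vector $n_k$ is determined before $\tau_k$ is drawn. Apply Azuma's inequality to each coordinate, with a union bound over the $O(K/h)=O(e^\ell)$ choices of round, step, batch and coordinate. With probability $1-O(e^{-\ell})$, all these choices satisfy

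$$
\Big\|\sum_{l<k,\;j_l=j}\tau_l\,(1,n_l)\Big\|\le C\sqrt{K\ell}.\tag{20}
$$

We work on this event. Put $\eta'=\eta\sqrt{K\ell}$. Then $\eta\le\eta'$, $\eta'\to0$ and $\eta'=o(K\eta)$.

**The models stay near $\Gamma$.** Suppose $\|y\|\le(1-c)\rho/2$. While $v_k-x=O(\rho)$, equations (12) and (13) hold with $y/\rho+\tau_ku$ in place of $\tilde u$. Define

$$\theta'_k=\theta_k+\eta c\sum_{l<k}\tau_lH_{j_l}u.$$

By (20), $\theta'_k=\theta_k+O(\eta')$. Moreover,

$$\theta'_{k+1}=\theta'_k-\eta g_k+O(\eta(\rho+\sigma)),\qquad g_k=H_j\big(cy/\rho+(1-c)(\theta_k+\nu_k)\big),$$

and $\langle g_k,\theta'_k\rangle\ge\frac{1-c}2\|H_j\theta'_k\|-O(\eta')$. So (16) holds for $\|\theta'_k\|$ with $C\eta\eta'$ in place of $C\eta^2$. As before,

$$\|\theta_k\|\le[\|\theta_0\|-a\eta k]_++C\eta',$$

which also keeps $v_k$ within $O(\rho)$ of $x$.

Since $\eta'=o(K\eta)$, the induction for case (P) of Lemma 2 applies with $\eta'\rho+h$ in place of $\eta\rho+h$. It shows that $y$, $v_k-x$ and $w^{r+1}-x$ are $O(\eta'\rho+h)$. This quantity is $o(\rho)$ and its square is $o(h)$. Hence (19) holds, with

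$$\zeta_k=c\tau_ku+(1-c)\nu_k+o(1).$$

**The drift.** By (20), $\operatorname{avg}_j\tau_k\nu_k=o(1)$. Thus

$$\operatorname{avg}_j\zeta_k\zeta_k^\top=c^2uu^\top+(1-c)^2\operatorname{avg}_j\nu_k\nu_k^\top+o(1).$$

The last average is supported on $\operatorname{ran}H_j$ and has trace one. By isotropy, (19) becomes

$$
V^r=-c^2\nabla_\Gamma\langle u^r,H(\cdot)u^r\rangle-(1-c)^2\nabla_\Gamma S_l+o(1).\tag{21}
$$

**The direction.** We also have $\operatorname{avg}_j\tau_k\zeta_k=cu+o(1)$, so $\sum_ip_i\psi_i=\rho(cHu^r+o(1))$. This is a perturbed power iteration.

Let $\phi_r$ be the tangent of the angle between $u^r$ and the top eigenspace of $H(x^r)$. The spectral gap is uniform on $\mathcal C$, and the eigenspace moves by $O(h)$ per round. So $\phi_{r+1}\le q\phi_r+o(1)$ with $q<1$, as long as $\phi_r\le\phi_0+1$. By induction, $\phi_r\le q^r\phi_0+o(1)$.

For a unit top eigenvector $u$ at $x$, the function $S_g-\langle u,H(\cdot)u\rangle$ has a minimum at $x$. The first gradient in (21) is therefore $\nabla_\Gamma S_g+O(\phi_r)$. Since $\delta\sum_{r\le T/\delta}\phi_r=o(1)$, the Grönwall argument of A.4 completes the proof. ∎

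### A.6. Proof of Theorem 4

Take $\mathcal C=[x_-,x_+]\times\{0\}$. Here $P_0=P=\sum_{j\ge1}P_j$ and $\bar\Pi=\frac2NP$. Condition (P) holds for $c<1/2$ and for FedSAM. Condition (L) holds for $c\ge1/2$, since $N>2/(1-c)$. By (5),

$$V^r=\bar\omega^r-(1+\mu)\omega_0^r+o(1),\qquad\bar\omega^r=\frac1m\sum_{j\ge1}\omega_j^r.$$

For FedSAM all weights equal one. Thus $V^r=-\mu+o(1)$, and it exits through $x_-$.

For FedGF, call a round *good* if $\|Qu^r\|=o(1)$ as in Lemma 3.

**Case $c<1/2$.** In a good round, $\omega_0^r=1-2c+o(1)$ and $\bar\omega^r=(1-c)^2-c^2/m+o(1)$. Since $m\ge4$,

$$V^r=c^2(1-1/m)-\mu(1-2c)+o(1)\ge c^2/2-o(1).$$

**Case $c\ge1/2$.** Put $\chi=c/(1-c)$ and $\hat y^r=y^r/\rho$. By (10) and isotropy, client $j$ has $\theta^*=-\chi\kappa_jP_j\tilde u^r$ for some $\kappa_j\in[0,1]$, with $\kappa_j=0$ if $c\|P_j\tilde u^r\|\le1-c$. Let $A=\sum_j\kappa_jP_j$, so that $0\preceq A\preceq2P$. By (17),

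$$
\hat y^{r+1}=\hat y^r-\tfrac1N\big(2\hat y^r+\chi A(\hat y^r+u^r)\big)+o(1).\tag{22}
$$

The matrix $I-(2I+\chi A)/N$ has eigenvalues in $[0,1-2/N]$. Hence

$$\|\hat y^{r+1}\|\le(1-2/N)\|\hat y^r\|+2\chi/N+o(1).$$

It follows that $\|\hat y^r\|\le\chi+o(1)$ and $\|\tilde u^r\|\le(1-c)^{-1}+o(1)$. By the choice of $m$,

$$\bar\omega^r\ge(1-c)^2-\frac{c^2\|\tilde u^r\|^2}m\ge\tfrac34(1-c)^2-o(1).$$

Next, suppose round $r$ is good and $\omega_0^r\ge\beta$ for a fixed $\beta>0$. Then $A=0$ and $\|P\tilde u^r\|^2\le1-\beta$. Since $\|Pu^r\|=1-o(1)$, we have $\|\hat y^r\|\ge\beta/2-o(1)$.

The tangential step is $O(h)=o(\rho)$, so (22) gives

$$u^{r+1}=\frac{\hat y^r}{\|\hat y^r\|}+o(1),\qquad\hat y^{r+1}=(1-2/N)\hat y^r+o(1).$$

Thus $\|P\tilde u^{r+1}\|>1$ and $\omega_0^{r+1}=0$. As $\beta$ was arbitrary, every good round satisfies $\omega_0^r+\omega_0^{r+1}\le(1-c)^2+o(1)$. Since $1+\mu\le5/4$,

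$$\tfrac12(V^r+V^{r+1})\ge\big(\tfrac34-\tfrac58\big)(1-c)^2-o(1)=\tfrac18(1-c)^2-o(1).$$

**The exit.** In both cases $V^r$ is bounded, and by Lemma 3 only $o(1/\delta)$ rounds are not good, with probability tending to one. On that event there is $a>0$, depending only on $c$, such that

$$x^r\ge x^0+ar\delta-o(1)$$

for all $r\le T/\delta$ up to and including the exit. Taking $T=2/a$ forces an exit, and it must be through $x_+$. ∎
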